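# What to Withhold? Covering Codes and the Limits of Recourse under Euclidean Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker may withhold recourse because published recommendations can be imitated by misreporting (Chen et al., 2025). We ask which recommendations it should release when the classifier is linear, recourse and manipulation have Euclidean costs, and only recommendations become public. Suppose that full disclosure would induce manipulation, that some feature costs at least $\sqrt2$ times as much to fake as to change, and that the population thins out away from the decision boundary. We prove that no set of public profiles achieves a recourse rate above $(1+\delta/2)F(T)$. Here $F(T)$ is the fraction of rejected agents within an explicit distance $T$ of the boundary, and $\delta\le 1$ measures the population's sensitivity to one translation. When many features are nearly as hard to fake as the hardest, a random covering code approaches the rate $F(T)$ with vanishing manipulation. If also $\delta\to0$ and distance to the boundary is independent of position along it, every near-optimal system withholds the cheapest recourse from almost everyone. We compute the resulting cost to agents and the expense of subsidies in equilibrium. The bounds extend to tree ensembles and ReLU networks when only short moves are affordable.

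## 1 INTRODUCTION

A rejected loan applicant who is shown an acceptable profile can work towards it. Once that profile circulates, other applicants can also pretend to have it. Chen, Estornell, Vorobeychik and Liu (2025) model this conflict and argue that a rational system will withhold recourse. They show that choosing what to release is NP-hard. In experiments with weighted $\ell_2$ costs, they observe that releasing more recommendations generally lowers the number of agents who follow one.

Their analysis does not identify what the system releases or how much recourse survives. Their subsidy theorems also hold the released set fixed, although a rational system will revise it when a subsidy is introduced. They leave open how the expense of a subsidy should be weighed against its benefit.

We answer these questions for the costs used in their experiments, in a regime with many features. The answer depends on having more than one dimension. A sparse set of recommendations forces nearly every agent to make a detour parallel to the decision boundary. If the detour runs through features that are hard to fake, it costs an imitator more than an honest agent. In high dimension, a covering code makes its length almost the same for everyone.

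**High-Level Overview of Our Model.** The system reveals a set of positively classified profiles. Each rejected agent reaches one honestly, fakes one, or does nothing. Approval is worth $1$, and under a subsidy $\alpha$ an agent pays a fraction $a=1-\alpha$ of her recourse cost. Both costs are Euclidean and common to all agents. Applicants who were approved at the outset do not disclose their profiles.

Two ratios of manipulation cost to recourse cost matter. The ratio $\beta$ compares the cheapest ways of crossing a linear boundary, and $\kappa$ is the largest ratio over all directions. If $\beta<a$, then nobody takes recourse under full disclosure.

**Main Results.** Assume $\beta<a\le\kappa/\sqrt2$, and put

$$
T=\sqrt{\frac{\kappa^2/a^2-1}{\kappa^2-\beta^2}},\qquad \rho=\sqrt{\frac{1-\beta^2/a^2}{\kappa^2-\beta^2}} .
\tag{1}
$$

1. When many features have ratio close to $\kappa$, a random code induces recourse up to distance almost $T$ from the boundary, with almost no manipulation. This holds for every population (Theorem 1).
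2. If the population density is nonincreasing away from the boundary, no revealed set has recourse rate above $(1+\delta/2)F(T)$. This includes sets that overshoot the boundary (Theorem 2).
3. The bounds meet in the high-dimensional, spread-out regime of Definition 2. There, *every* near-optimal policy imposes a detour of length $\rho$ on almost every agent. This determines the equilibrium recourse rate and subsidy expense (Theorems 3–5).
4. For polyhedral classifiers and short affordable moves, the bounds hold facet by facet for any Lipschitz, compactly supported density (Theorem 6).

The converse needs some gap between $\kappa$ and $a$. As $\kappa/a\to1$, a modulated code can double the recourse rate (Proposition 2).

## 2 RELATED WORKS

**Recourse.** Ustun et al. (2019) study cheapest recourse for linear classifiers, and Olckers and Walsh (2023) ask when offering recourse is profitable. Tsirtsis and Gomez-Rodriguez (2020) give hardness results and approximation algorithms for choosing counterfactual explanations, and Blum et al. (2026) study which role models to reveal. Our model and metrics come from Chen et al. (2025).

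**Strategic Classification.** Agents best respond as in Hardt et al. (2016), and can either game or improve as in Kleinberg and Raghavan (2019). The closest work is by Ahmadi et al. (2022), who restrict the set of acceptable targets in order to discourage gaming. They solve the version with finitely many targets and no false positives, prove hardness for more general versions, and give algorithms in two dimensions. Qiu and Shan (2025) design two-dimensional tests under manipulation and under investment. To our knowledge, neither formula (1) nor the optimality of covering codes appears in earlier work.

**Subsidy, Auditing, and Ordeals.** Hu et al. (2019) study subsidies, while Estornell et al. (2023) and Ebrahimi and Franceschetti (2026) study audits. Our detour is an *ordeal* in the sense of Nichols and Zeckhauser (1982), produced here by withholding alone. Random coverings go back to Rogers (1957) and Shannon (1959). Our converse uses a potential whose increments cancel on average, a standard device in average-reward dynamic programming.

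## 3 PRELIMINARIES

**Costs.** Let $c_R(x,z)=|x-z|$ and $c_M(x,z)=\|x-z\|$, where both norms on $\mathbb R^d$ come from inner products. All features can be changed in both directions. Distances, angles and volumes refer to $|\cdot|$ unless stated otherwise.

The *cost ratios* $\kappa_1\ge\dots\ge\kappa_d>0$ are the singular values of the identity map from $|\cdot|$ to $\|\cdot\|$. For weighted $\ell_2$ costs they are the numbers $w_{M,j}/w_{R,j}$. We write $\kappa=\kappa_1$, so that $\|v\|\le\kappa|v|$ for all $v$.

**The Classifier.** Except in Section 8, the positive region is a closed half-space. Its boundary $H$ contains the origin, and $e$ is its inward unit normal. A rejected agent is a point
$$x=u-te,\qquad u\in H,\ t>0 .$$
We call $u$ her *foot* and $t$ her *depth*. Her cheapest recourse is $u$, at cost $t$.

Let $e+b$, with $b\in H$, be the $\|\cdot\|$-shortest vector in $e+H$, and let $\beta=\|e+b\|$. The cheapest boundary point to fake is $u+tb$, at cost $\beta t$.

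For $\beta<a<\lambda$, define $T(\lambda)$ and $\rho(\lambda)$ by (1) with $\lambda$ in place of $\kappa$. Equivalently,

$$
a^2\big(T(\lambda)^2+\rho(\lambda)^2\big)=1=\beta^2T(\lambda)^2+\lambda^2\rho(\lambda)^2 .
\tag{2}
$$

Thus $T=T(\kappa)$ and $\rho=\rho(\kappa)$.

**The Population.** Rejected agents have probability density $\varphi(u,t)$. Depth has density $\pi$ and distribution function $F$. The population is *monotone* if $\varphi(u,t)$ is nonincreasing in $t$ for each $u$.

Let $\delta\in[0,1]$ be the total variation distance between the density $\varphi(\cdot,T)/\pi(T)$ and its translate by $Tb$. Set $\delta=0$ if $\pi(T)=0$. For example, a Gaussian with covariance $\sigma^2I$ and mean on the positive side gives a monotone population with $\delta\le T|b|/(\sigma\sqrt{2\pi})$.

## 4 INTERACTION BETWEEN AGENTS AND THE SYSTEM

**Agents.** A *revealed set* is a closed subset $Z$ of the positive region. Let $d_R(x)$ and $d_M(x)$ be the distances from $x$ to $Z$ in the two norms.

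**Definition 1 (Recourse and Manipulation Rates).** An agent takes recourse if $a\,d_R<\min(1,d_M)$, and manipulates if $d_M<\min(1,a\,d_R)$. The probabilities of these events are $\mathrm{rec}(Z)$ and $\mathrm{manip}(Z)$.

These are Definitions 1 and 2 of Chen et al. (2025), in which an agent may honestly pursue any revealed profile. Their best-response equation instead reserves recourse for agents who were served. We follow the definitions.

**System.** A system that only withholds reveals cheapest recourse actions, so $Z\subseteq H$. Its utility is
$$U(Z)=g\cdot\mathrm{rec}(Z)-\ell\cdot\mathrm{manip}(Z),\qquad \mathrm{OPT}=\sup_{Z\subseteq H}U(Z),$$
where $g,\ell>0$. When $g=\ell=1$, this is the gain in true positives minus false positives for an accurate classifier. Proposition 1 connects this formulation to finite samples with random leaks.

Two cases are immediate. If $a<\beta$, revealing $H$ gives the largest possible recourse rate $F(1/a)$ and no manipulation. If $a\ge\kappa$, nobody ever takes recourse. We study $\beta<a<\kappa$.

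**A Motivating Example.** Take $a=1$, $\beta=1/2$ and $\kappa=2$. Under full disclosure, everyone of depth below $2$ manipulates. Now suppose that 21 features have ratio $2$. Theorem 1 with $\lambda=1.4$ makes each agent of depth at most $0.74$ take recourse with probability above $99\%$. No agent manipulates with probability above $1\%$. As more such features are added, the guaranteed depth approaches $T\approx0.89$.

## 5 SYSTEM UTILITY

For $\lambda<\kappa_2$, define
$$\gamma(\lambda)=\prod_{j\ge2}\min\Big(1,\frac{\lambda}{\kappa_j}\Big),\qquad \varepsilon(\lambda)=\gamma(\lambda)\Big(1+\ln\frac1{\gamma(\lambda)}\Big).$$
This error decays exponentially in the number of ratios that exceed $\lambda$ by a fixed factor.

**Theorem 1 (Recourse from a Covering Code).** *Let $\beta<a<\lambda<\kappa_2$. There is a random revealed set $Z\subseteq H$, not depending on the population, with the following property. Each rejected agent, with probability at least $1-\varepsilon(\lambda)$, takes recourse if her depth is at most $T(\lambda)$, and has $d_M>1$ otherwise.*

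The set constrains the directions that are hard to fake to a sparse random code, and leaves the other directions free.

A different set may serve some agents deeper than $T$, so the converse cannot argue agent by agent. We show that making recourse cheap at foot $u+Tb$ creates a target for imitation at foot $u$, and that the two effects cancel.

**Theorem 2 (Limit on the Recourse Rate).** *Let $\beta<a\le\kappa/\sqrt2$, and let the population be monotone. Every closed subset $Z$ of the positive half-space satisfies*
$$\mathrm{rec}(Z)\le(1+\delta/2)\,F(T).$$
*This remains true if all ties are resolved in favor of recourse.*

The bound also applies to a system that recommends costlier actions, or that publishes a stricter acceptance rule of any shape.

**Definition 2 (Regular Sequence).** Fix $a,g,\ell$. A sequence of linear instances is *regular* if:

1. $\beta\to\beta_\infty<a$, $\kappa\to\kappa_\infty<\infty$, and $\kappa\ge\sqrt2a$ throughout;
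2. for every $\lambda<\kappa_\infty$, the number of cost ratios above $\lambda$ tends to infinity;
3. depth is independent of foot and has a fixed, positive, nonincreasing density $\pi$;
4. $\delta\to0$.

Condition 2 holds almost surely if $d\to\infty$ and the ratios are drawn independently from a fixed bounded distribution. Condition 4 says that the population is spread out in the single direction $b$. In limit statements, $T$ and $\rho$ are evaluated at $(\beta_\infty,\kappa_\infty)$.

**Theorem 3 (System's Optimal Utility).** *Under the hypotheses of Theorems 1 and 2,*

$$
g\,(1-\varepsilon(\lambda))\,F(T(\lambda))-\ell\,\varepsilon(\lambda)\ \le\ \mathrm{OPT}\ \le\ g\,(1+\delta/2)\,F(T).
\tag{3}
$$

*Along a regular sequence, $\mathrm{OPT}\to gF(T)$. Without condition 4, covering codes still attain a fraction $2/3-o(1)$ of $\mathrm{OPT}$.*

**Proposition 1 (Finite Samples and Random Leaks).** *Fix an instance satisfying the hypotheses of Theorems 1 and 2, whose foot density is positive everywhere. Draw $n$ rejected agents independently. The system selects some of their cheapest recourse actions, and each selected action becomes public independently with a fixed probability $p>0$. As $n\to\infty$, every limit point of the optimal expected utility per agent satisfies the bounds in (3).*

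For $a<\kappa<\sqrt2a$ we do not determine the optimum. The following upper bound is available, and its factor $2$ cannot be improved.

**Proposition 2 (Nearly Equal Costs).** *Let $\beta<a<\kappa$. Suppose that depth is independent of foot, $\pi$ is nonincreasing, and $\pi(T)>0$. Every revealed set $Z\subseteq H$ satisfies*
$$\mathrm{rec}(Z)\le F\Big(2T+\frac{\delta\kappa^2\rho^2}{(\kappa^2-\beta^2)T}\Big).$$
*As $\kappa\downarrow a=1$, there are such instances, with $F(t)=t$ on $[0,1]$ and $\delta$ arbitrarily small, in which some $Z\subseteq H$ has $\mathrm{rec}(Z)\ge(2-o(1))F(T)$.*

## 6 COST OF OPTIMAL WITHHOLDING

Codes are one way to approach the optimum. The next theorem shows that all ways of approaching it have the same effect on agents.

**Theorem 4 (Structure of Near-Optimal Withholding).** *Along a regular sequence, let $Z\subseteq H$ be any revealed sets with $U(Z)\ge\mathrm{OPT}-o(1)$. Then:*

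1. *The manipulation rate tends to zero.*
2. *The agents taking recourse are those of depth below $T$, up to a set of vanishing probability.*
3. *The distance from a random agent's cheapest recourse to $Z$ converges in probability to $\rho>0$.*

By part 3, the fraction of agents whose cheapest recourse is revealed tends to zero. In this regime, almost total withholding is necessary for optimality.

The social cost of Chen et al. (2025) sums, over agents, the extra cost of the best revealed recourse. For all but a vanishing fraction of agents, that extra cost is

$$
a\big(\sqrt{t^2+\rho^2}-t\big)+o(1).
\tag{4}
$$

Agents with $T<t<1/a$ could afford their cheapest recourse, but almost all of them are now excluded. A group with nonvanishing population share and fixed depth distribution $F_G$ has limiting recourse rate $F_G(T)$.

## 7 THE EFFECT OF SUBSIDIES

A third party now pays a fraction $\alpha$ of each honest agent's cost, and the system responds optimally.

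**Theorem 5 (Subsidies in Equilibrium).** *Suppose a sequence of instances is regular for each $\alpha\in[0,1-\beta_\infty)$, and write $T_\alpha,\rho_\alpha$ for the limits of (1). Under any responses $Z\subseteq H$ within $o(1)$ of optimal, the recourse rate tends to $F(T_\alpha)$. The subsidy expense per rejected agent tends to*
$$B(\alpha)=\alpha\int_0^{T_\alpha}\sqrt{t^2+\rho_\alpha^2}\;\pi(t)\,dt .$$
*The limiting rate increases with $\alpha$, and the extra cost (4) decreases. For $0<\tau<1/\beta_\infty$, the least subsidy with limiting rate at least $F(\tau)$ is*
$$\max\Big(0,\ 1-\frac{\kappa_\infty}{\sqrt{1+(\kappa_\infty^2-\beta_\infty^2)\tau^2}}\Big).$$

The curve $(B(\alpha),\,gF(T_\alpha))$ is the trade-off between expense and system utility that Chen et al. ask about. Below the threshold $1-\beta_\infty$, subsidies shorten the detour, but almost every agent's cheapest recourse is still withheld. Above it, full disclosure is optimal.

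## 8 TREE ENSEMBLES AND RELU NETWORKS

Let the positive region be a union of closed full-dimensional cells of a finite hyperplane arrangement. Up to null sets, this covers tree ensembles and ReLU networks.

Divide the boundary into flat pieces $\Omega_i$, one for each oriented hyperplane, with crossing ratios $\beta_i$. Let $T_i(\lambda)$ be $T(\lambda)$ computed with $\beta_i$ if $\beta_i<a$, and $1/a$ if $\beta_i>a$. Applicants have density $\varphi$ on $\mathbb R^d$, and $A_i=\int_{\Omega_i}\varphi$.

**Theorem 6 (Polyhedral Classifiers).** *Let $\varphi$ be Lipschitz and compactly supported. Assume $a\le\kappa/\sqrt2$ and $\beta_i\ne a$ for all $i$. Divide both costs by $s$, and let $s\to0$.*

1. *Uniformly over revealed sets, the mass of agents taking recourse is at most $s\sum_iA_iT_i(\kappa)+O(s^2)$.*
2. *For each $\lambda\in(a,\kappa_2)$, some random subset of the boundary has expected recourse mass at least $(1-\varepsilon(\lambda))\,s\sum_iA_iT_i(\lambda)-O(s^2)$. Its expected manipulation mass is at most $\varepsilon(\lambda)\,s\sum_iA_i/\beta_i+O(s^2)$.*

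No monotonicity or condition on $\delta$ is needed here.

## 9 CONCLUSION

For regular sequences of linear instances, the NP-hard withholding problem has an explicit limiting solution. A covering code maximizes the recourse rate and eliminates manipulation, and agents pay for this through a detour of length $\rho$.

The results rely on common Euclidean costs, exact imitation, and the absence of leaks from initially approved applicants. Proposition 1 gives no convergence rate, and the sample may need to be exponentially large in the dimension. The exact optimum for $a<\kappa<\sqrt2a$ remains open.

## A Proofs for Section 5

Replacing $|\cdot|$ by $a|\cdot|$ multiplies depths, $T$ and $\rho$ by $a$. It divides $\beta$, $\lambda$ and the $\kappa_j$ by $a$, and leaves the vector $Tb$ unchanged. We therefore take $a=1$ in this appendix and in the proof of Theorem 4. Write $L^2=\kappa^2-\beta^2$, so that $L^2T^2=\kappa^2-1$.

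The vector $e+b$ is orthogonal to $H$ in the manipulation inner product. Fix an agent $x=u-te$, a target $z$ and a real number $s$. Put $v=z-u-sb$ and $\zeta=\langle v,e\rangle$. Since $z-x=s(e+b)+v+(t-s)e$,

$$
\|z-x\|^2=\beta^2s^2+2\beta^2s(\zeta+t-s)+\|v+(t-s)e\|^2 .
\tag{5}
$$

### A.1 Proof for Theorem 1

Choose an orthonormal basis of $H$ that diagonalizes $\|\cdot\|^2$, with eigenvalues $\mu_1^2\ge\dots\ge\mu_{d-1}^2$. Cauchy interlacing gives $\mu_j\ge\kappa_{j+1}$.

Let $k\ge1$ be the number of indices $j\ge2$ with $\kappa_j>\lambda$. Let $V$ be the span of the first $k$ basis vectors, and let $Q:H\to V$ be the coordinate projection. This projection is orthogonal for both norms.

Write $r=\rho(\lambda)$ and $\gamma=\gamma(\lambda)$. Let $\Pi$ be a homogeneous Poisson process in $V$ with $\ln(1/\gamma)$ expected points per ball of radius $r$. Set
$$Z=\{z\in H:Qz\in\Pi\}.$$

For an agent $u-te$, consider two bad events.

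- No point of $\Pi$ is at $|\cdot|$-distance less than $r$ from $Qu$. This has probability $\gamma$.
- Some point of $\Pi$ is at $\|\cdot\|$-distance at most $\lambda r$ from $Q(u+tb)$. This ellipsoid has $\prod_{j\le k}(\lambda/\mu_j)\le\gamma$ times the volume of the ball. The event therefore has probability at most $\gamma\ln(1/\gamma)$.

If neither occurs, Pythagoras and (5) with $s=t$ give
$$d_R^2<t^2+r^2,\qquad d_M^2>\beta^2t^2+\lambda^2r^2 .$$
For $t>T(\lambda)$, equation (2) gives $d_M>1$. For $t\le T(\lambda)$, it gives
$$d_R^2<1-\big(T(\lambda)^2-t^2\big)\le1-\beta^2\big(T(\lambda)^2-t^2\big)<d_M^2 .$$
In particular $d_R<1$, so the agent takes recourse. ∎

### A.2 Proof for Theorem 2

Since $\kappa^2\ge2$ and $\beta<1$, we have $1/2\le T^2<1$ and $\kappa^2\rho^2\le1$. Define
$$h(u)=\sup\{t>0:\ d_R\le\min(1,d_M)\text{ at }u-te\},$$
with $h(u)=0$ if there is no such $t$. Then $h\le1$, and the supremum is attained when it is positive. The function $h$ is upper semicontinuous, hence measurable.

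The potential is the slack in the budget of an agent at depth $T$:
$$S(u)=\big(1-d_R(u-Te)^2\big)_+\in[0,\rho^2].$$
Put $C=\kappa^2/(2L^2T)$. Then $C\rho^2=\kappa^2\rho^2T/(2(\kappa^2-1))\le T/2$.

**Lemma 1.** *For every $u\in H$,*

$$
h(u)-T+\tfrac1{25}\big(T-h(u)\big)_+\le C\big(S(u)-S(u+Tb)\big),
\tag{6}
$$

$$
S(u+Tb)\le\tfrac12S(u)+3\,|h(u)-T| .
\tag{7}
$$

*Proof.* Write $S=S(u)$, $S'=S(u+Tb)$, $h=h(u)$ and $\Delta=h-T$.

If $h=0$, the left side of (6) is $-24T/25$ and the right side is at least $-T/2$. Inequality (7) holds because $3T>1$. So assume $h>0$. Put $x=u-he$ and $c=d_R(x)^2$, so that $c\le\min(1,d_M(x)^2)$.

*A target for imitation.* Suppose $S'>0$. Let $z\in Z$ be nearest to $u+Tb-Te$. Put $v=z-u-Tb$ and $\zeta=\langle v,e\rangle\ge0$. Then $|Te+v|^2=1-S'$, that is,
$$|v|^2+2T\zeta=\rho^2-S' .$$
Apply (5) with $s=T$, then $\|\cdot\|\le\kappa|\cdot|$, then (2):

$$
\begin{aligned}
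\|z-x\|^2&\le\beta^2T^2+2\beta^2T(\zeta+\Delta)+\kappa^2\big(|v|^2+2\zeta\Delta+\Delta^2\big)\\
&=1-\kappa^2S'+2\beta^2T\Delta+\kappa^2\Delta^2+2\zeta\big(\kappa^2\Delta-L^2T\big).
\end{aligned}
$$

The last term is nonpositive, because
$$\kappa^2T\Delta\le\kappa^2T(1-T)\le\kappa^2/4\le\kappa^2-1=L^2T^2 .$$
Since $c\le\|z-x\|^2$, we obtain, whenever $S'>0$,

$$
\kappa^2S'\le1-c+2\beta^2T\Delta+\kappa^2\Delta^2 .
\tag{8}
$$

*The agent's own cost.* The function $d_R$ is 1-Lipschitz, so $\sqrt c\ge\sqrt{1-S}-|\Delta|$. The right side is nonnegative, since $\sqrt{1-S}\ge T\ge|\Delta|$. Squaring gives

$$
1-c\le S+2|\Delta|-\Delta^2 .
\tag{9}
$$

*Proof of (6) when $\Delta\ge0$.* Here (8) also holds if $S'=0$, because its right side is nonnegative. Moving from depth $T$ to depth $h$ raises the squared distance to any point of the positive half-space by at least $h^2-T^2$. Hence
$$S\ge1-c+2T\Delta+\Delta^2 .$$
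Multiply by $\kappa^2$ and subtract (8):
$$\kappa^2(S-S')\ge(\kappa^2-1)(1-c)+2L^2T\Delta\ge2L^2T\Delta .$$
This is (6).

*Proof of (6) when $\Delta<0$.* If $S'=0$, the left side of (6) is negative and the right side is nonnegative. Otherwise (8), (9) and $\Delta^2\le T|\Delta|$ give
$$\kappa^2S'\le S+|\Delta|\big(2+(\kappa^2-1)T-2\beta^2T\big).$$
As $\kappa^2S\ge S$, it follows that
$$\kappa^2(S-S')\ge-2L^2T|\Delta|+\big((\kappa^2+1)T-2\big)|\Delta| .$$
It remains to check that $(\kappa^2+1)T-2\ge2L^2T/25$. This follows from $L^2\le\kappa^2$ and
$$\big(\tfrac{23}{25}\kappa^2+1\big)T\ge2.84/\sqrt2>2 .$$

*Proof of (7).* We may assume $S'>0$. Then (8) and (9) give
$$S'\le\frac{S+4|\Delta|}{\kappa^2}+\Delta^2\le\frac S2+3|\Delta| .\qquad∎$$

We now prove the theorem. By monotonicity, $\int_0^h\varphi(u,t)\,dt$ is concave in $h$, with supergradient $\varphi(u,T)$ at $T$. Therefore

$$
\mathrm{rec}(Z)\le\int_H\int_0^{h(u)}\varphi(u,t)\,dt\,du\le F(T)+\int_H\varphi(u,T)\big(h(u)-T\big)\,du .
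\tag{10}
$$

By (6) and a change of variables, the last integral is at most
$$C\int_HS(u)\big(\varphi(u,T)-\varphi(u-Tb,T)\big)\,du\le C\rho^2\,\pi(T)\,\delta\le\tfrac\delta2\,T\pi(T).$$
Finally, $T\pi(T)\le F(T)$ because $\pi$ is nonincreasing. Ties are covered because $h$ was defined with weak inequalities. ∎

### A.3 Proof for Theorem 3

The expected utility of the set in Theorem 1 is at least the left side of (3), so some realization attains that bound. The right side follows from Theorem 2 and $U\le g\cdot\mathrm{rec}$.

For fixed $\lambda\in(a,\kappa_\infty)$, condition 2 gives $\varepsilon(\lambda)\to0$. Letting $\lambda\uparrow\kappa_\infty$ slowly, codes attain utility $gF(T)-o(1)$. Both remaining claims follow, from $\delta\to0$ and from $\delta\le1$ respectively. ∎

### A.4 Proof for Proposition 1

The empirical distribution converges weakly to the population almost surely. Every sequence of closed sets has a subsequence converging in the Kuratowski sense to a closed set $Z$. Along this subsequence both distance functions converge locally uniformly, to $+\infty$ if $Z$ is empty.

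*Upper bound.* Apply this to sets that maximize the empirical recourse rate. A compact set on which the limiting distances satisfy $d_R>\min(1,d_M)$ eventually contains no agent taking recourse. By the portmanteau theorem, the limiting rate is at most $\Pr[d_R\le\min(1,d_M)]$. Theorem 2 bounds this probability. Rates are bounded, so the bound passes to expectations.

*Lower bound.* Fix a realization $Z$ of the code, and select all sampled feet within distance $\eta_n$ of $Z$. Any fixed ball in $H$ contains a growing number of sampled feet, and $p>0$. So if $\eta_n\to0$ slowly enough, the distance functions of the public set converge locally uniformly in probability to those of $Z$.

The sets $\{d_R<\min(1,d_M)\}$ and $\{d_M>1\}$ are open. On compact subsets of the first, agents eventually take recourse, and on compact subsets of the second they eventually do not manipulate. Apply the portmanteau theorem, average over $Z$, and use Theorem 1. ∎

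### A.5 Proof for Proposition 2

*Upper bound.* Let $m(u)=\min(\operatorname{dist}(u,Z)^2,\rho^2)$ and $q=\kappa^2m/L^2$. We claim that if $u-te$ takes recourse, then

$$
q(u)+2ts-T^2\le s^2+q(u+sb)\qquad\text{for all }s\in\mathbb R .
\tag{11}
$$

Note that $t^2\le1-m(u)$. If $m(u+sb)=\rho^2$, then
$$2ts-s^2\le t^2\le T^2+\rho^2-m(u),$$
and (11) follows from $\kappa\ge L$. Otherwise, apply (5) to the point of $Z$ nearest to $u+sb$:
$$t^2+m(u)\le\beta^2t^2+L^2(t-s)^2+\kappa^2m(u+sb).$$
Expanding and using $(\kappa^2-1)t^2\le L^2T^2-(\kappa^2-1)m(u)$ gives (11).

Define $\hat q$ so that $s\mapsto s^2+\hat q(u+sb)$ is the convex envelope of $s\mapsto s^2+q(u+sb)$. This is consistent along each line, because shifting $s$ changes $s^2$ by an affine function. We have $0\le\hat q\le q\le\kappa^2\rho^2/L^2$.

The left side of (11) is affine in $s$, so (11) also holds with $\hat q$ in place of $q$. Taking $s=\pm T$ confines $t$ to an interval of length
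$$J(u)=2T+\frac{\hat q(u+Tb)+\hat q(u-Tb)-2\hat q(u)}{2T}.$$
Convexity gives $J(u)\ge T>0$ for every $u$. The definition of $\delta$ gives $\mathbb EJ\le2T+\delta\kappa^2\rho^2/(L^2T)$. Since $\pi$ is nonincreasing, $\mathrm{rec}(Z)\le\mathbb EF(J)\le F(\mathbb EJ)$.

*Tightness.* Let $\theta\downarrow0$ and $\kappa^2=1+\theta^2$. On $\mathbb R^2\times\mathbb R^k$, let $|\cdot|$ be the standard norm and let
$$\|(x_1,x_2,y)\|^2=\kappa^2(x_1^2+|y|^2)+\theta^2x_2^2 .$$
The positive region is $x_1+x_2\ge0$. Then $\beta\le\sqrt2\theta$ and $T=(1+o(1))\theta$. Depth is uniform on $(0,1)$, and the foot is independent and uniform on an arbitrarily large cube.

Cut $\mathbb R$ into intervals of length $(8\theta)^{-1/2}$. On each interval, let $\tau(\xi)$ fall linearly from $1$ to $1-\sqrt\theta$, so that its slope is $-2\sqrt2\theta$.

By thinning a single Poisson process, construct nested processes $\Pi_\tau\subset\mathbb R^k$, for $\tau\in[1/2,1]$, with one expected point per ball of radius $\sqrt\tau$. For each $y$, the variable $(\operatorname{dist}(y,\Pi_\tau)^2/\tau)^{k/2}$ is standard exponential. Hence $\operatorname{dist}(y,\Pi_\tau)^2\to\tau$ in probability as $k\to\infty$. Nesting makes this convergence uniform in $\tau$.

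Let $Z$ be the closure of $\{(\xi,-\xi,y):y\in\Pi_{\tau(\xi)}\}$. Consider an agent of depth $t<2\theta$ whose coordinate $x_1$ is at distance at least $1$ from the ends of its interval. Targets over other intervals are unaffordable to her. Put $\omega=\tau(x_1)-2\theta^2$. Up to errors vanishing with $k$, her best target over her own interval has squared recourse cost
$$\min_s\big[s^2+(\sqrt2t-s)^2+\tau(x_1)-2\sqrt2\theta s\big]=(t-\theta)^2+\omega .$$
The minimizer $s=(t+\theta)/\sqrt2$ stays within the interval. Every target over this interval has squared manipulation cost at least
$$\kappa^2\min_s\big[s^2+\tau(x_1)-2\sqrt2\theta s\big]=\kappa^2\omega ,$$
up to the same errors.

Since $\kappa^2\omega<1$, she takes recourse with probability tending to one whenever $|t-\theta|<\theta\sqrt\omega$. As $\theta\to0$, we have $\omega\to1$, and the excluded ends form a vanishing fraction of each interval. For $k$ and the cube large enough, some realization therefore has $\mathrm{rec}(Z)\ge(2-o(1))\theta$. ∎

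## B Proofs for Sections 6 and 7

### B.1 Proof for Theorem 4

Theorems 2 and 3 give $\mathrm{rec}(Z)\le F(T)+o(1)$ and $U(Z)\ge gF(T)-o(1)$. Hence $\mathrm{rec}(Z)\to F(T)$ and $\mathrm{manip}(Z)\to0$, which proves part 1.

Take expectations over the foot $u$. By independence, (10) reads
$$\mathrm{rec}(Z)\le F(T)+\pi(T)\,\mathbb E(h-T).$$
Since $\pi(T)$ is bounded away from zero, $\mathbb E(h-T)\ge-o(1)$. Averaging (6) gives
$$\mathbb E(h-T)+\tfrac1{25}\mathbb E(T-h)_+\le T\delta/2\to0 .$$
Together these imply $\mathbb E|h-T|\to0$.

Next average (7), using $\mathbb ES(u+Tb)\ge\mathbb ES(u)-\delta$. This gives
$$\mathbb ES\le6\,\mathbb E|h-T|+2\delta\to0 .$$
Whenever $h(u)>0$,
$$\sqrt{1-S(u)}\le d_R(u-Te)\le1+|h(u)-T| .$$
Also $\Pr[h=0]\to0$. Thus $d_R(u-Te)\to1$ in probability. Because $Z\subseteq H$, we have $d_R(u-Te)^2=T^2+\operatorname{dist}(u,Z)^2$. This proves part 3.

An agent taking recourse has $t^2+\operatorname{dist}(u,Z)^2<1$. By part 3, all but a vanishing mass of these agents have $t<T$. Their total mass tends to $F(T)$, which proves part 2. ∎

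### B.2 Proof for Theorem 5

We return to the original units. An agent taking recourse receives the subsidy $\alpha d_R\le\alpha/a$. Theorem 4 identifies these agents in the limit and gives $d_R\to\sqrt{t^2+\rho_\alpha^2}$ in probability. Bounded convergence yields $B(\alpha)$.

By (1), $T_\alpha$ is increasing and $\rho_\alpha$ is nonincreasing in $\alpha$, which gives both monotonicity claims. Solving $T_\alpha\ge\tau$ for $\alpha$ gives the last formula. ∎

## C Proof for Section 8

Let $B_x$ be the ball of radius $2s\max(1/a,1/\kappa_d)$ about an agent $x$. It contains every target she can afford, so her action depends only on $Z\cap B_x$.

Agents whose ball meets two hyperplanes of the arrangement have mass $O(s^2)$, and we discard them. Rejected agents whose ball misses the boundary do nothing. For each remaining rejected agent, the classifier agrees on $B_x$ with the half-space of a single piece $\Omega_i$, and her foot lies in $\Omega_i$.

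*Part 1.* Let $h_i$ be the function of Appendix A.2 for that half-space and its intersection with $Z$. Then $h_i\le s/a$. Since $\varphi$ is Lipschitz and compactly supported, the recourse mass is at most
$$\sum_i\int_{\Omega_i}\varphi\,h_i+O(s^2).$$
If $\beta_i>a$, the bound $h_i\le s/a$ suffices. If $\beta_i<a$, rescaling (6) gives
$$h_i(u)\le sT_i(\kappa)+W(u)-W\big(u+sT_i(\kappa)b_i\big)$$
for a function $W$ with $0\le W\le sT_i(\kappa)/2$. A translation of length $O(s)$ changes $\varphi\mathbf 1_{\Omega_i}$ by $O(s)$ in $L^1$ of the hyperplane. The two $W$ terms therefore contribute $O(s^2)$ in total, uniformly in $Z$.

*Part 2.* On each piece with $\beta_i>a$, reveal all of $\overline{\Omega_i}$. On each piece with $\beta_i<a$, reveal the intersection of $\overline{\Omega_i}$ with the code of Theorem 1 for the rescaled costs. Each remaining agent then behaves as in the corresponding linear instance.

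Agents with foot in $\Omega_i$ and depth at most $sT_i(\lambda)$ have mass $sA_iT_i(\lambda)+O(s^2)$. Each remaining one takes recourse with probability at least $1-\varepsilon(\lambda)$. Only agents of depth below $s/\beta_i$ can manipulate, and each does so with probability at most $\varepsilon(\lambda)$. Summing over $i$ proves Theorem 6. ∎
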